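\documentclass[3p]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\begin{document}

\begin{frontmatter}
\title{A short proof of event-triggered pinning stability under Markovian switching, with a corrected threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the theorem of Lu, Han and Chen on pinning networks with Markovian switching couplings and event-triggered diffusions. For QUAD node dynamics and a matrix inequality with diagonal weights, the theorem asserts mean-square exponential stability under either a relative or an exponentially decaying threshold. We give one short proof for both thresholds. The sampling error is absorbed at each node before the nodes are summed, and the switching is handled by conditioning on the first jump. No generator calculus, Dynkin formula or parameter optimization is used. The exponential rule is recovered as stated, and it has no Zeno behavior. The relative rule is recovered for solutions defined for all time, as in the original. Its stated constant is valid for coupling strength $c\le1$, and becomes valid for every $c>0$ when a factor $\sqrt c$ is replaced by $c$. A correction is unavoidable: for each $c>1$ we give a counterexample to the stated constant.
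\end{abstract}
\begin{keyword}
pinning control; event-triggered rule; Markovian switching; mean-square stability
\end{keyword}
\end{frontmatter}

\section{Introduction}

Pinning control drives a network of coupled systems to a prescribed trajectory by applying feedback at only some of its nodes \cite{Chen07}. Event-triggered control saves further resources by holding each input until the error caused by holding it reaches a threshold. The threshold may be proportional to the state \cite{Tabuada,Dimarogonas}, may decay exponentially in time \cite{Seyboth,Adaldo}, or may mix a relative and an absolute term \cite{Borgers}.

For couplings and pinned sets that follow a Markov chain, Han, Lu, Li and Chen \cite{Han14} proved mean-square exponential stability with continuously updated inputs. Lu, Han and Chen \cite[Theorem 1]{LHC} extended this to event-triggered inputs, with either a relative or an exponential threshold. Their proof computes the weak infinitesimal operator of a mode-dependent Lyapunov function and converts its terms to Euclidean norms. It then splits the sampling error by Young's inequality and applies Dynkin's formula. The two rules are finished separately, the first by optimizing the Young parameter. We know of no other proof of this theorem. The later paper \cite{Han16} treats a different regime, with fast switching, Lipschitz dynamics and one Lyapunov matrix. It uses the Cauchy--Schwarz inequality and a threshold proportional to $1/c$, where $c$ is the coupling strength.

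The present paper proves the theorem of \cite{LHC} from two observations. First, the QUAD condition and the triggering rule both hold node by node, and the Lyapunov weights are diagonal. The sampling error can therefore be absorbed at a single node, before any weight or mode appears. Second, the matrix inequality assumed in \cite{LHC} makes the expected Lyapunov function, stopped at the first switch, nonincreasing. Checking this takes one ordinary derivative. The underlying ideas are not new. Charging the sampling error to the decay margin is the principle of \cite{Tabuada}. First-jump recursions are standard for piecewise deterministic processes \cite{Davis}, and Chatterjee and Liberzon \cite{CL} advocate working between switching times instead of with generators. Our contribution is to combine them in the order that removes the intermediate estimates.

One part of the original statement cannot be proved, because it is false: the relative threshold in \cite{LHC} is proportional to $1/\sqrt c$, and for every $c>1$ there is a system that it fails to stabilize. Under the QUAD condition and matrix inequality of \cite{LHC}, we prove stability for the exponential rule as stated, for the relative rule as stated when $c\le1$, and for the relative rule with $1/c$ in place of $1/\sqrt c$ for every $c>0$. As in \cite{LHC}, stability under the relative rule refers to solutions defined for all time. All references to \cite{LHC} are to its arXiv version.

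Sec.~2 describes the model and proves the one probabilistic fact that we need. Sec.~3 contains the main proof, and Sec.~4 applies it to discrete monitoring. The counterexamples are in Sec.~5. Sec.~6 compares the two proofs and states the limitations, and Sec.~7 concludes.

\section{Problem formulation}

Let $s(t)$, $t\ge0$, solve $\dot s=f(s,t)$ in $\R^n$. The network has $m$ nodes with states $x_i\in\R^n$ and errors $\hat x_i=x_i-s$, which are stacked into $\hat x\in\R^{mn}$. Node $i$ takes samples at times $0=t_0^i\le t_1^i\le\cdots$ and obeys
\begin{equation}\label{model}
\dot x_i(t)=f(x_i(t),t)-c\sum_{j=1}^m\hat L_{ij}(\sigma_t)\Gamma\hat x_j(t_k^i),\qquad t_k^i\le t<t_{k+1}^i .
\end{equation}
Here $c>0$, $\Gamma\in\R^{n\times n}$ and $\hat L(u)=L(u)+\epsilon D(u)$ with $\epsilon>0$. In mode $u$, the matrix $L(u)$ is the graph Laplacian, which has zero row sums, and the diagonal $0$--$1$ matrix $D(u)$ marks the pinned nodes. In terms of the sampling error
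\begin{equation}\label{z}
z_i(t)=\sum_{j=1}^m\hat L_{ij}(\sigma_t)\Gamma\big[\hat x_j(t)-\hat x_j(t_k^i)\big],
\end{equation}
the system reads
\begin{equation}\label{error}
\dot{\hat x}_i=f(x_i,t)-f(s,t)-c\sum_{j=1}^m\hat L_{ij}(\sigma_t)\Gamma\hat x_j+cz_i .
\end{equation}
This is the error system (3) of \cite{LHC}. (The pinning terms in (2) and (9) of \cite{LHC} omit $\Gamma$, and (9) has a sign misprint. We follow their (3) and (8), on which their proof rests.)

The mode $\sigma_t$ is a Markov chain on $\{1,\dots,N\}$ with rates $q_{uv}\ge0$ for $v\ne u$, and $\sum_vq_{uv}=0$. Its paths are right-continuous and have finitely many switches in bounded intervals. Started at $u$, it has no switch up to time $t$ with probability $e^{q_{uu}t}$. Its first switch occurs in $dr$ and leads to $v\ne u$ with probability $e^{q_{uu}r}q_{uv}\,dr$, and the chain then starts afresh from $v$.

We fix $x(0)$ and $\sigma_0$; random initial data with finite second moment are handled by conditioning. A measurable function of time and of the switching path is \emph{causal} if, for every $r$, paths that agree on $[0,r)$ give it the same values on $[0,r)$. A \emph{solution} is a causal $\hat x$ that, along every path, is locally absolutely continuous on $[0,\infty)$ and satisfies (\ref{error}) almost everywhere. Existence is discussed in Proposition~\ref{zeno}. We write $\|\cdot\|$ for the Euclidean norm and $S^{sym}=(S+S^\top)/2$. Relations between derivatives are meant for almost every $t$.

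\begin{definition}
Let $G$ be symmetric positive definite. A continuous map $f$ belongs to $\mathrm{QUAD}(G,\alpha\Gamma,\beta)$ if, for all $\xi,\zeta\in\R^n$ and $t\ge0$,
\[
(\xi-\zeta)^\top G\big[f(\xi,t)-f(\zeta,t)-\alpha\Gamma(\xi-\zeta)\big]\le-\beta(\xi-\zeta)^\top G(\xi-\zeta).
\]
\end{definition}

\begin{definition}
The system is mean-square exponentially stable at $s(t)$ if each solution admits $M,\mu>0$ with $\E\|\hat x_i(t)\|^2\le Me^{-\mu t}$ for all $i$ and all $t\ge0$.
\end{definition}

The chain enters the proof only through the following lemma.

\begin{lemma}\label{jump}
Let $U_1,\dots,U_N$ be nonnegative, causal and absolutely continuous on $[0,T]$. Suppose that, along every path,
\begin{equation}\label{super}
\dot U_u(t)+\sum_vq_{uv}U_v(t)\le0\qquad\text{while }\sigma_t=u .
\end{equation}
Then $\E\,U_{\sigma_T}(T)\le U_{\sigma_0}(0)$.
\end{lemma}

\begin{proof}
Let $J$ be the number of switches in $[0,T]$. We show that $\E[U_{\sigma_T}(T)\mathbf 1_{\{J<k\}}]\le U_{\sigma_0}(0)$ by induction on $k$, for all $T$, $\sigma_0$ and $U$ at once. Monotone convergence then gives the lemma. The case $k=0$ is trivial.

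Put $u=\sigma_0$, and let $\tilde U_v$ be the value of $U_v$ along the path that never leaves $u$. By causality and continuity, $U_v=\tilde U_v$ up to and including the first switch. If this switch occurs at $r\le T$, apply the induction hypothesis to $U(r+\cdot)$ on $[0,T-r]$. This gives $\E[U_{\sigma_T}(T)\mathbf 1_{\{J<k+1\}}]\le\varphi(T)$, where
\[
\varphi(t)=e^{q_{uu}t}\tilde U_u(t)+\int_0^te^{q_{uu}r}\sum_{v\ne u}q_{uv}\tilde U_v(r)\,dr .
\]
By (\ref{super}), $\dot\varphi=e^{q_{uu}t}\big(\frac{d}{dt}\tilde U_u+\sum_vq_{uv}\tilde U_v\big)\le0$. Hence $\varphi(T)\le\varphi(0)=U_u(0)$.
\end{proof}

\section{Continuous monitoring}

Under continuous monitoring, node $i$ watches $z_i$ and takes a new sample as soon as the bound
\begin{equation}\label{rule}
\|z_i(t)\|\le\kappa\|\hat x_i(t)\|+ae^{-bt}\qquad(\kappa\ge0,\ a\ge0,\ b>0)
\end{equation}
would fail. That is, $t_{k+1}^i$ is the infimum of the times $t>t_k^i$ at which (\ref{rule}) fails with the old sample. Sampling resets $z_i$ to zero, so (\ref{rule}) holds throughout. The relative rule of \cite{LHC} has $a=0$, and the exponential rule has $\kappa=0$.

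Given positive diagonal matrices $P(u)=\mathrm{diag}(p_1(u),\dots,p_m(u))$, we use the Lyapunov functions of \cite{Han14,LHC}, written as sums over the nodes:
\[
V_u(t)=\hat x^\top\big(P(u)\otimes G\big)\hat x=\sum_{i=1}^mp_i(u)|\hat x_i|^2,\qquad\text{where }|\xi|^2=\xi^\top G\xi .
\]
Let $\lambda_m(\cdot)$ and $\lambda_M(\cdot)$ denote the least and greatest eigenvalues, and put
\[
\underline\lambda=\min_u\lambda_m(P(u)\otimes G),\qquad
\bar\lambda=\max_u\lambda_M(P(u)\otimes G),\qquad
K=\bar\lambda/\underline\lambda,\qquad
\chi=\lambda_M(G)/\lambda_m(G).
\]
Note that $1\le\chi\le K$.

\begin{theorem}\label{main}
Let $f\in\mathrm{QUAD}(G,\alpha\Gamma,\beta)$ with $\beta>0$, and let the positive diagonal matrices $P(u)$ satisfy
\begin{equation}\label{lmi}
\big\{P(u)[\alpha I_m-c\hat L(u)]\otimes G\Gamma\big\}^{sym}+\frac12\sum_{v=1}^Nq_{uv}P(v)\otimes G\le0\qquad\text{for all }u .
\end{equation}
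Suppose that $\gamma:=\beta-c\kappa\sqrt\chi>0$. Then every solution obeying (\ref{rule}) satisfies, for $0<\mu<2\gamma$ and $T\ge0$,
\begin{equation}\label{bound}
\E\|\hat x(T)\|^2\le Ke^{-\mu T}\Big(\|\hat x(0)\|^2+\frac{mc^2a^2}{2\gamma-\mu}\int_0^Te^{(\mu-2b)r}dr\Big).
\end{equation}
Taking $\mu<2\min(\gamma,b)$ gives mean-square exponential stability.
\end{theorem}

\begin{proof}
Write (\ref{error}) as
\[
\dot{\hat x}=\big([\alpha I_m-c\hat L(\sigma_t)]\otimes\Gamma\big)\hat x+g,\qquad g_i=f(x_i,t)-f(s,t)-\alpha\Gamma\hat x_i+cz_i .
\]
By (\ref{rule}), $c|z_i|\le(\beta-\gamma)|\hat x_i|+w$, where $w=ca\sqrt{\lambda_M(G)}\,e^{-bt}$. The QUAD condition, the Cauchy--Schwarz inequality and completing the square give, at each node,
\begin{equation}\label{node}
2\hat x_i^\top Gg_i\le-2\gamma|\hat x_i|^2+2w|\hat x_i|\le-\mu|\hat x_i|^2+\frac{w^2}{2\gamma-\mu}.
\end{equation}
While $\sigma_t=u$, the terms of $\dot V_u+\sum_vq_{uv}V_v$ that do not contain $g$ add up to twice the quadratic form in (\ref{lmi}). Hence
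\begin{equation}\label{drift}
\dot V_u+\sum_vq_{uv}V_v\le2\sum_ip_i(u)\hat x_i^\top Gg_i\le-\mu V_u+Ce^{-2bt},\qquad C=\frac{m\bar\lambda c^2a^2}{2\gamma-\mu}.
\end{equation}
Since $\sum_vq_{uv}=0$, this is condition (\ref{super}) for $U_v(t)=e^{\mu t}V_v(t)+C\int_t^Te^{(\mu-2b)r}dr$. Lemma~\ref{jump} and $\underline\lambda\|\hat x\|^2\le V_v\le\bar\lambda\|\hat x\|^2$ now give (\ref{bound}).
\end{proof}

Theorem 1 of \cite{LHC} follows by inserting its constants. For $0<\delta\le2\beta\underline\lambda/\bar\lambda$, let
\begin{equation}\label{kappa}
\kappa_{\rm LHC}=\frac{\beta\underline\lambda-\frac12\delta\bar\lambda}{\sqrt c\,\bar\lambda},\qquad
\kappa_*=\frac{\beta\underline\lambda-\frac12\delta\bar\lambda}{c\,\bar\lambda}.
\end{equation}
The first is the constant stated in \cite{LHC}, and the second is its correction.

\begin{corollary}\label{source}
Let $f\in\mathrm{QUAD}(G,\alpha\Gamma,\beta)$ with $\beta>0$, and assume (\ref{lmi}).
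\begin{enumerate}
\item[(1)] Let $a=0$. Take either $\kappa=\kappa_*$ with any $c>0$, or $\kappa=\kappa_{\rm LHC}$ with $c\le K^2/\chi$, a range that includes all $c\le1$. Then every solution obeying (\ref{rule}) satisfies $\E\|\hat x(t)\|^2\le K\|\hat x(0)\|^2e^{-\delta t}$.
\item[(2)] Let $\kappa=0$. Then the system is mean-square exponentially stable for all $a,b,c>0$, with every rate below $2\min(\beta,b)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both choices in (1) give $c\kappa\sqrt\chi\le K(\beta/K-\delta/2)\le\beta-\delta/2$. Thus $2\gamma\ge\delta$, and we let $\mu\uparrow\delta$ in (\ref{bound}). In (2), $\gamma=\beta$.
\end{proof}

\begin{remark}
The factor $\sqrt c$ comes from the display after (16) in \cite{LHC}. With $B=\beta\underline\lambda-\delta\bar\lambda/2$, that display evaluates $\max_{\upsilon>0}\frac{2\upsilon}{c}\big(B-\frac12c\upsilon\bar\lambda^2\big)$ as $B^2/(c\bar\lambda^2)$. The true value is $B^2/(c^2\bar\lambda^2)=\kappa_*^2$. So the original argument yields the threshold $\kappa_*$, which Corollary~\ref{source} covers in full.
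\end{remark}

\begin{remark}
The proof uses only (\ref{error}) and (\ref{rule}), and not the form (\ref{z}) of $z_i$. It therefore includes the endpoint $\kappa=a=0$, where the inputs are updated continuously.
\end{remark}

The stability proof is now complete. We turn to the separate question of whether the rule produces a solution for all time. Between events and switches, each node solves $\dot x_i=f(x_i,t)+\theta_i$ with a constant input $\theta_i$. The map $f$ is continuous, and by the QUAD condition it is one-sided Lipschitz in the norm $|\cdot|$. This equation therefore has a unique forward solution, and comparison with $s(t)$ excludes blow-up. So the rule determines $\hat x$ causally up to the first accumulation time of events, $t^*=\min_i\sup_kt_k^i$.

\begin{proposition}\label{zeno}
Assume the hypotheses of Theorem~\ref{main}. If $a>0$, then $t^*=\infty$ along every path. If $a=0$, then (\ref{bound}) holds with $\E[\|\hat x(T)\|^2\mathbf 1_{\{T<t^*\}}]$ on the left. In particular, it holds as written whenever $t^*=\infty$ almost surely.
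\end{proposition}

\begin{proof}
For $a>0$ we use the usual argument; compare \cite{Seyboth,Adaldo}. Each $z_i$ is right-continuous and vanishes at $t_k^i$, so $t_{k+1}^i>t_k^i$. Suppose $t^*<\infty$, and choose $r<t^*$ so that $\sigma_t$ has a constant value $u$ on $[r,t^*)$. On this interval (\ref{drift}) gives $\dot V_u\le-q_{uu}V_u+C$, so $\hat x$ is bounded. By (\ref{rule}) and (\ref{error}), $\dot{\hat x}$ is bounded too. Then (\ref{z}) gives $\|z_i(t)\|\le R(t-t_k^i)$ for some $R>0$, whenever $r\le t_k^i\le t<t^*$. Successive events of one node in $[r,t^*)$ are thus at least $ae^{-bt^*}/R$ apart, which is a contradiction.

For $a=0$, set every $U_v$ to zero from time $t^*$ on. The proof of Lemma~\ref{jump} applies to such families with two changes. Let $\tilde t$ be the value of $t^*$ on the constant path. At a first switch $r\ne\tilde t$ we have $U_v(r)\le\tilde U_v(r)$, which suffices for the induction. The function $\varphi$ is nonincreasing before $\tilde t$, loses its nonnegative first term at $\tilde t$, and is constant afterwards. So again $\varphi(T)\le\varphi(0)$.
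\end{proof}

\section{Discrete monitoring}

Under discrete monitoring, a node predicts its sampling error instead of observing it. Following \cite{LHC}, let $f$ be autonomous, and consider two trajectories $\dot y=f(y)+\theta$ and $\dot{\tilde y}=f(\tilde y)+\vartheta$ with constant inputs. Suppose that bounds
\[
\|(y(\xi)-y(0))-(\tilde y(\xi)-\tilde y(0))\|\le\rho(\xi),\qquad\|y(\xi)-\tilde y(\xi)\|\ge\varrho(\xi)
\]
can be computed from the inputs and initial values. Write $\rho_{ij}$ and $\varrho_{ij}$ for these bounds when they are computed from the states and inputs of nodes $i$ and $j$ at time $t_k^i$. The index $j=0$ stands for the target, whose input is zero. With $u$ the mode at $t_k^i$, the predicted form of (\ref{rule}) is
\begin{equation}\label{predict}
\|\Gamma\|\Big(\sum_{j\ne i}|L_{ij}(u)|\rho_{ij}(\xi)+\epsilon D_{ii}(u)\rho_{i0}(\xi)\Big)\le\kappa\varrho_{i0}(\xi)+ae^{-b(t_k^i+\xi)} .
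\end{equation}

\begin{corollary}
Assume the QUAD condition, (\ref{lmi}) and $\gamma>0$. Suppose that each node $i$ takes a new sample as soon as (\ref{predict}) fails for $\xi=t-t_k^i$, the chain switches, or a neighbor changes its input. Then every solution satisfies (\ref{bound}).
\end{corollary}

\begin{proof}
Between two samples of node $i$, the mode and all relevant inputs are constant. By (\ref{z}) and the zero row sums of $L(u)$, the left side of (\ref{predict}) is at least $\|z_i(t)\|$. Also $\varrho_{i0}(\xi)\le\|\hat x_i(t)\|$. Hence (\ref{rule}) holds and Theorem~\ref{main} applies.
\end{proof}

The cases $a=0$ and $\kappa=0$ correspond to Theorem 2 of \cite{LHC}, with $\kappa$ as in Corollary~\ref{source}. We have inserted the factor $\|\Gamma\|$, which equals $1$ in the simulations of \cite{LHC}, and we read each restart of their prediction as a new sample.

\section{Examples}

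Two exactly solvable systems show that $\kappa_{\rm LHC}$ can fail. In both, all modes are identical and
\[
m=1,\qquad L=0,\qquad D=P=1,\qquad G=I_n,\qquad\alpha=\beta=1,\qquad\epsilon=1/c,\qquad s\equiv0 .
\]
Then (\ref{lmi}) holds with equality, $K=\chi=1$ and $\kappa_{\rm LHC}=(1-\delta/2)/\sqrt c$. We use the relative rule, $a=0$.

\subsection{Failure for every $c>1$}

Take $n=1$, $\Gamma=-1$ and $f(x)=-2x$; no sign condition is imposed on $\Gamma$ in \cite{LHC}. The QUAD condition holds with equality. Choose $\delta=2(1-1/\sqrt c)\in(0,2)$, so that $\kappa_{\rm LHC}=1/c$. From $x(0)=1$, the system is $\dot x=-2x+1$ until its first event after time $0$. Therefore
\[
x(t)=\frac{1+e^{-2t}}2,\qquad\|z(t)\|=\frac{1-x(t)}c<\frac{x(t)}c=\kappa_{\rm LHC}\|x(t)\| .
\]
No further event occurs, and $x(t)\to1/2$, so the system is not stable. Here $\gamma=0$. Hence the hypothesis $\gamma>0$ of Theorem~\ref{main} cannot be weakened to $\gamma\ge0$.

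\subsection{Failure with $\Gamma=I$}

The failure does not depend on a negative $\Gamma$, or on whether the pinning term contains $\Gamma$. Identify $\R^2$ with $\mathbb C$, and take $\Gamma=I_2$ and $f(x)=\frac43\mathrm ix$. The QUAD condition again holds with equality. Let $c=16$ and $\delta=1/2$, so that $\kappa_{\rm LHC}=3/16$. From $x(0)=1$, the equation $\dot x=\frac43\mathrm ix-1$ gives
\[
x(t)=-\tfrac34\mathrm i+\big(1+\tfrac34\mathrm i\big)e^{4\mathrm it/3},\qquad\|x(t)\|\ge\tfrac54-\tfrac34=\tfrac12 .
\]
Thus $16\|z\|=\|x-1\|\le\|x\|+1\le3\|x\|$. The rule never fires, and the state stays on a circle that avoids the target.

\section{Strength, limitations and future research}

The proof consists of Lemma~\ref{jump} and the two inequalities (\ref{node}) and (\ref{drift}). It is simpler than the original in three ways.
\begin{enumerate}
\item It uses only the law of the first switch and monotone convergence. The held samples make the dynamics depend on the past, so a proof by Dynkin's formula needs a version for adapted drifts, together with integrability or localization. Lemma~\ref{jump} needs neither, because $U$ is nonnegative.
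\item It bounds the drift by $V_u$ itself. Nothing is converted to $\|\hat x\|^2$ and back, and no parameter is optimized.
\item It treats both rules in one computation.
\end{enumerate}
The shorter route also gives more. The admissible threshold $\kappa<\beta/(c\sqrt\chi)$ and the decay rate do not depend on the matrices $P(u)$, which affect only the prefactor $K$. By comparison, the corrected argument of \cite{LHC} requires $\kappa<\beta/(cK)$ and gives rates of at most $2\beta/K$.

There are two limitations. For the purely relative rule we do not exclude Zeno behavior. Nor does \cite{LHC}, whose Proposition 1 asserts only that some node has a positive next inter-event interval. Proposition~\ref{zeno} shows that adding any term $ae^{-bt}$ with $a>0$ removes this difficulty. Also, our example proves the threshold sharp only when $G$ is a multiple of the identity. We have not determined the best constant for other $G$.

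\section{Conclusions}

For QUAD dynamics satisfying (\ref{lmi}), mean-square exponential stability of event-triggered pinning follows from an estimate at one node and a computation at one switch. This recovers the exponential rule of \cite{LHC} as stated. For solutions defined for all time, it also recovers the relative rule, with the stated constant when $c\le1$ and with $c$ in place of $\sqrt c$ in general. For every $c>1$ the stated constant admits a counterexample.

\end{document}
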